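\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fw}{F^{\star}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exactly how much can linear regression forget\\ under a cyclic task ordering?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an overparameterized linear model that is fitted to $T$ jointly realizable tasks in a cyclic order. Its worst-case forgetting after $k$ iterations is known to lie between the orders $T^2/k$ and $T^2\min\{T,q\}/k$, where $q$ is the dimension of the smallest solution space. We find its exact asymptotic value. For tasks of large enough rank, it equals
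\[
(1+o(1))\,\frac{T^3}{2\pi^4k}\Big(1-e^{-2\pi^2q/T}\Big)
\]
whenever $T$ and $q$ tend to infinity and this expression tends to zero. The upper bound holds for all ranks. We also determine the worst case, up to universal constants, for every number of tasks, number of cycles, dimension, and list of task ranks.
\end{abstract}

\section{Introduction}

A model that is trained on one task at a time may lose accuracy on the tasks it saw earlier. Returning to those tasks periodically is the simplest remedy, and it is natural to ask what this remedy guarantees. How much is forgotten after a given number of cycles? Does overparameterization make the worst case worse, and where does its effect saturate? Does it matter how many samples each task has?

\citet{evron2022} formalized such questions for linear regression, where fitting a task amounts to projecting onto its solution space. Consider $T\ge3$ tasks in $d$ dimensions with maximal rank $r_{\max}$, and let $q=d-r_{\max}$. Their main theorem concerns the worst-case forgetting $\Fw(k)$ after $k=nT\ge T^2$ cyclic iterations, and states that
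\begin{equation}\label{eq:old}
\frac{T^2}{24ek}\;\le\;\Fw(k)\;\le\;\min\Big\{\frac{T^2}{\sqrt k},\ \frac{T^2q}{2k}\Big\}.
\end{equation}
\citet{swartworth2023} then proved a dimension-free upper bound of $O(T^3/k)$. To our knowledge these are the best published worst-case bounds; see also the summary in \citet{evron2026}. They leave a gap of order $\min\{T,q\}$.

In this work, we replace these bounds by an asymptotic formula with an explicit leading constant. Our approach is to split the dynamics into frequencies. Forgetting is large when many components, rotating at different speeds, line up at the same cycle. The dimension limits how many such components there can be. The number of tasks limits how fast a component can rotate without decaying. Both limits can be computed sharply, and one task collection attains both.

\paragraph{Our Contributions.} For cyclic task orderings, we:
\begin{itemize}
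\item Prove the upper bound $(1+o(1))\frac{T^3}{2\pi^4k}(1-e^{-2\pi^2q/T})$, and show that tasks of large rank attain it (Theorem~\ref{thm:exact}). The formula holds for every ratio $q/T$. It tends to $\frac{T^2q}{\pi^2k}$ for $q\ll T$ and to $\frac{T^3}{2\pi^4k}$ for $q\gg T$.
\item Show that for arbitrary ranks $r_1,\dots,r_T$, the worst case is of order $\min\{1,T^2\min\{q,h\}/k\}$, where $h$ is the largest integer with $\sum_m\min\{r_m,h\}\ge h^2$ (Theorem~\ref{thm:order}). This result is non-asymptotic. It improves the order of the known lower bound when $\min\{q,h\}\gg1$, and that of the known $1/k$ upper bounds when $h\ll\min\{T,q\}$.
\end{itemize}

\section{Problem setting}\label{sec:setting}

\paragraph{Tasks.} We use the setting of \citet{evron2022}. A task collection $S$ consists of $T\ge2$ regression problems $(X_m,y_m)$, where $X_m$ has $d$ columns and rank $r_m\in\{1,\dots,d-1\}$. The data are bounded, $\norm{X_m}\le1$. The tasks are jointly realizable: some $w^\star$ with $\norm{w^\star}\le1$ satisfies $X_mw^\star=y_m$ for all $m$. We write $q=d-\max_m r_m$.

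\paragraph{Fitting procedure.} The learner starts at $w_0=0$ and visits the tasks in the order $1,\dots,T,1,\dots,T,\dots$. The iterate $w_t$ is the solution of the current task that is closest to $w_{t-1}$. This is the point to which gradient descent on that task converges.

\begin{definition}[Worst-case forgetting]
After $n\ge1$ cycles, that is, after $k=nT$ iterations, the forgetting on $S$ is
$F_S(k)=\frac1T\sum_{m=1}^T\norm{X_mw_k-y_m}^2$.
The worst-case forgetting $\Fw(k)$ is the supremum of $F_S(k)$ over all collections with the given dimension $d$ and ranks $r_1,\dots,r_T$.
\end{definition}

\paragraph{Notation.} For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$ are the spectral, Frobenius and trace norms. A contraction is a matrix of spectral norm at most $1$. Real matrices also act on complex vectors, and inner products are linear in the first argument.

\section{Forgetting dynamics}\label{sec:dynamics}

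Let $P_m$ be the orthogonal projection onto the null space of $X_m$, and let $M=P_T\cdots P_1$. Then $w_k-w^\star=-M^nw^\star$. Also $\norm{X_mx}\le\norm{(I-P_m)x}$, with equality when $X_m=I-P_m$. Hence
\begin{equation}\label{eq:sup}
\Fw(k)=\sup R(M^nu),\qquad\text{where}\quad R(x)=\frac1T\sum_{m=1}^T\norm{(I-P_m)x}^2,
\end{equation}
and the supremum is over $\norm u\le1$ and projections with $\rank(I-P_m)=r_m$.

\paragraph{The decrease over one cycle.} Following \citet{evron2022}, we compare the residuals with the squared norm that is lost in one cycle:
\[
\Delta(x)=\norm x^2-\norm{Mx}^2,\qquad \delta_n=\max_{\norm u\le1}\Delta(M^nu).
\]
Parts (a) and (b) of the next lemma are theirs. Part (c) sharpens (a) by means of the discrete Wirtinger inequality of \citet{fan1955}.

\begin{lemma}[Residuals and decrease]\label{lem:decrease}
For every $x$, every $\norm u\le1$ and every $n\ge1$:
\begin{enumerate}
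\item[(a)] $R(x)\le T\Delta(x)$.
\item[(b)] $\delta_n\le q/n$ and $\norm{(I-M)M^n}^2\le T/n$.
\item[(c)] $\sqrt{R(M^nu)}\le\sqrt{\delta_n\big/\big(4T\sin^2\frac{\pi}{2T}\big)}+\sqrt{T/n}$.
\end{enumerate}
\end{lemma}

\paragraph{Rotation costs norm.} A product of $T$ projections cannot rotate a vector without shrinking it. We need two forms of this fact, both essentially known (see Section~\ref{sec:related}). Let the columns of $U_m$ be an orthonormal basis of the row space of $X_m$. Let $L$ be the block lower triangular matrix with blocks $L_{ml}=U_m^\top U_l$ for $l\le m$.

\begin{lemma}[Structure of a cycle]\label{lem:structure}
Let $\kappa=\cot\frac{\pi}{T+1}$ and $x\in\complex^d$.
\begin{enumerate}
\item[(a)] $|\im\ip{(I-M)x}{x}|\le\kappa\,\re\ip{(I-M)x}{x}$.
\item[(b)] There is a real matrix $Y$ with $Y^\top Y=I-M^\top M$ and $I-M=Y^\top L^\top Y$. In particular, $|\ip{(I-M)x}{x}|\le T\Delta(x)$.
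\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\paragraph{The dual orbit.} Let $A=M^\top=P_1\cdots P_T$. This is the cycle of the same tasks in reverse order, so Lemma~\ref{lem:structure} applies to it too. Since $\delta_n=\norm{A^n(I-AA^\top)^{1/2}}^2$, there is a vector $b$ with $bb^\top\preceq I-AA^\top$ and $\delta_n=\norm{A^nb}^2$. By telescoping, its orbit $z_s=A^sb$ satisfies
\begin{equation}\label{eq:orbit}
\delta_n=\norm{z_n}^2,\qquad 1\ge\norm{z_0}\ge\norm{z_1}\ge\cdots,\qquad \sum_{s\ge0}z_sz_s^\top\preceq I .
\end{equation}
The last inequality says that an orbit of long vectors must keep moving to new directions. By Lemma~\ref{lem:structure}, this motion shortens them. Both of our upper bounds come from this tension.

\section{Cyclic task orderings}\label{sec:cyclic}

\subsection{Warm up: The order of the worst case for all ranks}\label{sec:order}

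Besides $q$, the ranks enter through one number,
\[
h=\max\Big\{j\in\mathbb N:\ \sum_{m=1}^T\min\{r_m,j\}\ge j^2\Big\}.
\]
Always $1\le h\le\min\{T,(\sum_mr_m)^{1/2}\}$. If all ranks equal $r$, then $h=\min\{T,\lfloor\sqrt{rT}\rfloor\}$.

\begin{theorem}[Worst-case forgetting for arbitrary ranks]\label{thm:order}
There is a universal constant $c_0>0$ such that for all $T\ge2$, all $d$ and $r_1,\dots,r_T$, and all $k=nT$,
\[
c_0\min\Big\{1,\ \frac{T^2\min\{q,h\}}{k}\Big\}\;\le\;\Fw(k)\;\le\;\min\Big\{1,\ \frac{T^2\min\{q,272h\}}{k}\Big\}.
\]
\end{theorem}

For example, tasks with $N$ samples in total forget at most $272\,T^2\sqrt N/k$ in any dimension.

\paragraph{Proof sketch.} The full proof is in Appendix~\ref{app:order}. For the upper bound, we split $L$ into a matrix of rank $O(h)$ and a matrix of norm $O(h)$. The first lets the dual orbit visit only $O(h)$ new directions. The second moves it only in proportion to the norm it loses. Together they give a recursion between times $p$ and $2p$, whose solution is $\delta_n=O(h/n)$.

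For the lower bound, half of the tasks rotate $p$ orthogonal planes at $p$ different speeds. Each plane needs about $p$ projections per cycle in order to survive $n$ cycles, and task $m$ can serve $\min\{r_m,p\}$ planes. This is possible for $p$ up to order $h$. The other half of the tasks test the direction in which all planes line up at cycle $n$.

\subsection{Main Result: The exact worst case}\label{sec:exact}

\begin{theorem}[Exact asymptotics of the worst-case forgetting]\label{thm:exact}
Consider any sequence of parameters $T,d,r_1,\dots,r_T$ and $k=nT$ along which
\[
\min\{T,q\}\to\infty\qquad\text{and}\qquad\frac{k}{T^2\min\{T,q\}}\to\infty .
\]
Then
\[
\Fw(k)\;\le\;(1+o(1))\,\frac{T^3}{2\pi^4k}\Big(1-e^{-2\pi^2q/T}\Big).
\]
If in addition $\min_mr_m\ge\min\{q,\,T\log T\}$, then this holds with equality.
\end{theorem}

The rank condition holds, for instance, when all ranks are at least $d/2$. Some rank condition is needed, since by Theorem~\ref{thm:order} even the order changes when $h\ll\min\{T,q\}$. The condition on $k$ covers the whole range in which forgetting vanishes. Indeed, the rank condition implies $h\ge\min\{T,q\}$ for $T\ge3$, so $\Fw(k)$ stays bounded away from zero when $k=O(T^2\min\{T,q\})$.

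For $1\ll q\ll T$, the theorem shows that the dimension-dependent bound in \eqref{eq:old} is too large by exactly a factor of $\pi^2/2$. The effect of overparameterization saturates early: half of the dimension-free value is reached at $q\approx0.035\,T$.

\begin{corollary}[The optimal dimension-free constant]
If $T\to\infty$ and $k/T^3\to\infty$, then the supremum of the forgetting over all dimensions and all collections of $T$ tasks is $(1+o(1))\,T^3/(2\pi^4k)$.
\end{corollary}
\begin{proof}
Adding zero features does not change the forgetting, so for the upper bound we may assume $q\ge T$ and apply Theorem~\ref{thm:exact}. For the lower bound, take $d=2T^2$ and $r_m=T^2$.
\end{proof}

\paragraph{Proof sketch for the upper bound.} The full proof is in Appendix~\ref{app:exact}. The expression in the theorem equals
\[
\frac{T}{\pi^2}\cdot\frac1{2\pi}\int_{|\theta|\le\pi q/n}e^{-2\pi n|\theta|/T}\,d\theta ,
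\]
and each part has its own source. The factor $T/\pi^2$ comes from Lemma~\ref{lem:decrease}(c). To bound $\delta_n$, we take a windowed Fourier transform of the dual orbit. Lemma~\ref{lem:structure}(a) forces the energy at frequency $\theta$ to decay by a factor $e^{-2\pi n|\theta|/T}$. We factor out this decay, and show that what remains is the orbit of another contraction. Its energy $\rho(\theta)$ is at most $1$ by \eqref{eq:orbit}, and a trace argument bounds $\int\rho$ by about $2\pi q/n$. The worst such $\rho$ fills the lowest frequencies.

\paragraph{Proof sketch for the lower bound.} We let the solution spaces trace a small loop around a space of trigonometric polynomials. One component of the loop is a circle. It translates the polynomials, with asymptotically the least damping that Lemma~\ref{lem:structure}(a) allows. The other component is half a sine wave, which is extremal for Lemma~\ref{lem:decrease}(c). It makes the residuals measure the value of the polynomial at the origin. The initial error is a narrow pulse that reaches the origin at cycle $n$.

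\section{Related Work}\label{sec:related}

\paragraph{Cyclic orderings.} The setting, the reduction to $\delta_n$, and the back-and-forth tasks of Appendix~\ref{app:order-lower} are from \citet{evron2022}. So is the trace argument of Lemma~\ref{lem:trace}, which they credit to a MathOverflow answer. The closest later work is \citet{swartworth2023}, who obtained their $O(T^3/k)$ bound by characterizing the union of the numerical ranges of products of $T$ projections. Lemma~\ref{lem:structure}(a) is a simple inequality of this kind. What is new here is its use one frequency at a time, jointly with the dimension. \citet{cai2025} study cyclic incremental gradient and proximal methods for convex losses.

\paragraph{Alternating projections.} That the numerical range of a product of projections lies in a sector with vertex $1$ goes back to \citet{delyon1999} and \citet{badea2016}. \citet{reich2022} showed that for fixed subspaces and a fixed starting point, the average distance to the subspaces is $o(n^{-1/2})$. Our lower bounds rotate vectors by projecting them around a closed loop of subspaces. This is the geometric phase of \citet{pancharatnam1956}. Lining up many frequencies at one time is the standard way to get lower bounds in pointwise inequalities for exponential sums; see \citet{erdelyi2016}.

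\paragraph{Kaczmarz method.} Our fitting procedure is the cyclic block Kaczmarz method, so both theorems also describe its worst-case residual. Lemma~\ref{lem:structure}(b) is the classical Gauss--Seidel form of a sweep; see \citet{oswald2015} and \citet{yu2026}. For single rows, the latter prove an instance-dependent $O(1/n)$ residual bound, proportional to $\norm{L-I}^2$ and to the rank of the system. Since $\norm{L-I}$ can be of order $T$, this does not change the order of the earlier worst-case bounds. Our estimate on the singular values of $L$ uses a finite-dimensional case of the weak-type theorem of Matsaev \citep[see][]{randri2002}. We include a short proof, which adapts a classical resolvent proof of Kolmogorov's weak-type inequality.

\paragraph{Random orderings.} For tasks drawn independently, dimension-free rates were proved by \citet{evron2026} and \citet{attia2025}, and the optimal $O(1/k)$ rate by \citet{derezinski2026} and \citet{schliserman2026}. Theorem~\ref{thm:order} therefore shows that a cyclic ordering is worse in the worst case by a factor of order at least $T^2\min\{q,h\}$, once $k$ is large.

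\section{Conclusion}

We determined the worst-case forgetting of cyclic orderings up to universal constants for all parameters, and with its leading constant for many tasks of large rank. Two questions about constants remain open. One is the leading constant for low-rank tasks, where $h\ll\min\{T,q\}$. The other is the exact value of $\lim_{k}k\Fw(k)$, if the limit exists, for a fixed $T\ge3$.

\appendix

\section{Preliminary lemmas}\label{app:prelim}

\subsection{Three general facts}

\begin{lemma}[Trace argument]\label{lem:trace}
Let $B$ be a complex contraction and let $Q$ commute with $B$. Then for every integer $t\ge0$,
$\norm{B^tQ(I-BB^*)^{1/2}}_F^2\le\norm Q_F^2/(t+1)$.
\end{lemma}
\begin{proof}
The left side is non-increasing in $t$, and it equals $\norm{B^tQ}_F^2-\norm{B^{t+1}Q}_F^2$. So it is at most the average of its values at $0,\dots,t$, and their sum telescopes.
\end{proof}

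\begin{lemma}[Parseval with damping]\label{lem:parseval}
Let $a$ range over integers that are distinct modulo $n'$, and let $w_a\in\complex$ and $0\le\gamma_a\le\gamma$. If $j$ ranges over at most $n'$ consecutive integers in $[0,n']$, then
\[
\sum_j\Big|\sum_aw_a\,e^{(2\pi ia-\gamma_a)j/n'}\Big|^2\le e^{2\gamma}\,n'\sum_a|w_a|^2 .
\]
\end{lemma}
\begin{proof}
The inner sum equals $\sum_{l\ge0}\frac{(-j/n')^l}{l!}\sum_a\gamma_a^lw_ae^{2\pi iaj/n'}$. By Parseval's identity modulo $n'$, the $l$-th term has $\ell^2$ norm in $j$ at most $\frac{\gamma^l}{l!}(n'\sum_a|w_a|^2)^{1/2}$. Now sum over $l$.
\end{proof}

\begin{lemma}[Padding]\label{lem:padding}
Let $P_1,\dots,P_T$ be orthogonal projections on a Euclidean space of dimension $d'$, and suppose that $0\le r_m-\rank(I-P_m)\le d-d'$ for all $m$. Then $\Fw(k)\ge R(M^nu)$ for every unit vector $u$ in that space.
\end{lemma}
\begin{proof}
Embed the space in $\reals^d$, and give task $m$ its missing rows from the orthogonal complement. This changes neither $M^nu$ nor its residuals. Now use \eqref{eq:sup}.
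\end{proof}

\subsection{Proofs for Section~\ref{sec:dynamics}}

Given $x$, let $x_0=x$ and $x_m=P_mx_{m-1}$. Then $x_m\perp x_{m-1}-x_m$, and so
\begin{equation}\label{eq:path}
\sum_{m=1}^T\norm{x_m-x_{m-1}}^2=\Delta(x),\qquad \norm{(I-P_m)x}^2\le\norm{x-x_m}^2\le T\Delta(x).
\end{equation}
The first inequality holds because $x_m$ lies in the range of $P_m$. The second is Cauchy--Schwarz.

\begin{proof}[Proof of Lemma~\ref{lem:decrease}]
Part (a) follows from \eqref{eq:path}.

For (b), note that $\norm A_F^2\le\rank A\le q$. Lemma~\ref{lem:trace} with $B=Q=A$ and $t=n-1$ gives $\delta_n\le q/n$. Next, $\norm{(I-M)M^su}^2$ is non-increasing in $s$, and by \eqref{eq:path} it is at most $T\Delta(M^su)$. Averaging over $0\le s<n$ gives the second claim.

For (c), let $x=M^nu$ and $\xi_m=x_m-x_0-\frac mT(x_T-x_0)$. The increments of $\xi$ are those of the path minus their mean, so $\sum_m\norm{\xi_m-\xi_{m-1}}^2\le\Delta(x)\le\delta_n$. Since $\xi_0=\xi_T=0$, the discrete Wirtinger inequality gives
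\[
4\sin^2\tfrac{\pi}{2T}\sum_{m=1}^T\norm{\xi_m}^2\le\sum_{m=1}^T\norm{\xi_m-\xi_{m-1}}^2 .
\]
(The constant is the least eigenvalue of the second-difference matrix of order $T-1$.) Finally, $\norm{(I-P_m)x}\le\norm{\xi_m}+\norm{(I-M)x}$. Take the root mean square over $m$ and use (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) Read the indices of $x_0,\dots,x_T$ modulo $T+1$, and let $\hat x_j$ be the unitary discrete Fourier transform of this sequence. Since $\ip{x_m-x_{m-1}}{x_m}=0$ for $m=1,\dots,T$,
\[
\ip{(I-M)x}{x}=\sum_{m=0}^T\ip{x_m-x_{m-1}}{x_m}=\sum_{j=0}^T\big(1-e^{-2\pi ij/(T+1)}\big)\norm{\hat x_j}^2 .
\]
Every coefficient on the right lies in the convex cone $\{|\im z|\le\kappa\re z\}$.

(b) Let $U=[U_1,\dots,U_T]$, and define $Y$ blockwise by $(Yx)_m=U_m^\top x_{m-1}$. Then $x_{m-1}-x_m=U_m(Yx)_m$. This gives $\norm{Yx}^2=\Delta(x)$ and $I-M=UY$. Applying $U_m^\top$ to $x=x_{m-1}+\sum_{l<m}U_l(Yx)_l$ gives $U^\top=LY$, so $I-M=Y^\top L^\top Y$. Lastly, $\norm L\le T$ because $L$ has $T\times T$ blocks of norm at most $1$.
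\end{proof}

\section{Supplementary material: The order for all ranks (Section~\ref{sec:order})}\label{app:order}

\paragraph{Recall Theorem~\ref{thm:order}.} With $\nu=\min\{q,h,n/T\}$, the claim is that
\[
c_0\,T\nu/n\;\le\;\Fw(k)\;\le\;\min\{1,\ Tq/n,\ 272\,Th/n\}.
\]

\subsection{Proving the upper bound}

Clearly $\Fw(k)\le1$. By Lemma~\ref{lem:decrease}(a) and (b), it remains to show that $\delta_n\le272h/n$. Let $\bar h=h+1\le2h$.

\begin{lemma}[Splitting the triangular matrix]\label{lem:split}
For any order of the tasks, $L=L_0+L_1$ with $\norm{L_0}\le3\bar h$ and $\rank L_1\le5\bar h$.
\end{lemma}
\begin{proof}
Call a task large if $r_m\ge\bar h$, and small otherwise. By the definition of $h$, we have $\sum_m\min\{r_m,\bar h\}<\bar h^2$. So there are fewer than $\bar h$ large tasks, and the small tasks have total rank less than $\bar h^2$. We divide the blocks of $L$ into three parts.

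\emph{Two large tasks.} This part has fewer than $\bar h$ block rows and block columns, so its norm is at most $\bar h$.

\emph{One large and one small task.} The squared Frobenius norm of this part is
$\sum_{m\text{ large}}\sum_{l\text{ small}}\norm{U_m^\top U_l}_F^2\le\bar h^3$.
So at most $\bar h$ of its singular values exceed $\bar h$.

\emph{Two small tasks.} This part is a lower triangular matrix $L'$ of order less than $\bar h^2$ with unit diagonal. The matrix $L'+L'^\top$ is the identity plus a Gram matrix, so $\ip{L'y}{y}\ge0$ for real $y$. Let $B=L'(\bar hI+L')^{-1}$. It is triangular with diagonal entries $1/(\bar h+1)$, so $\tr B\le\bar h$. For $x=(\bar hI+L')y$,
\[
\ip{Bx}{x}=\bar h\ip{L'y}{y}+\norm{L'y}^2\ge\norm{Bx}^2 .
\]
Hence $\norm B_F^2\le\tr B\le\bar h$. Suppose that $j$ singular values of $L'$ exceed $\bar h$. Then $\norm{L'y}\ge\bar h\norm y$ on a $j$-dimensional subspace. The corresponding vectors $x$ form a $j$-dimensional subspace on which $\norm x\le2\norm{L'y}=2\norm{Bx}$. Thus $j/4\le\norm B_F^2$, and $j\le4\bar h$.

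Let $L_1$ be the sum of those terms in the singular value decompositions of the last two parts whose singular value exceeds $\bar h$. Let $L_0=L-L_1$.
\end{proof}

We apply Lemmas~\ref{lem:structure}(b) and~\ref{lem:split} to the reversed cycle $A$. Thus $I-A=Y^\top(L_0+L_1)^\top Y$ and $Y^\top Y=I-A^\top A$. Let $z_s$ be the dual orbit in \eqref{eq:orbit}, and let $a_p=p\norm{z_p}^2$.

Fix $p\ge1$ and let $Z=[z_p,\dots,z_{2p-1}]$. Then
\[
0\preceq Z^\top Z\preceq I,\qquad\tr(Z^\top Z)\ge\tfrac12a_{2p},\qquad\norm{YZ}_F^2=\norm{z_p}^2-\norm{z_{2p}}^2\le\norm{z_p}^2 .
\]
Let $J=12\bar h$. Divide the columns of $Z$ into at most $J$ groups of at most $\lceil p/J\rceil$ consecutive columns. If the group of $z_s$ starts with $z_{s'}$, then $z_s=z_{s'}-\sum_{s'\le j<s}(I-A)z_j$. In matrix form,
\[
Z=Z_0-(I-A)ZV .
\]
Here $\rank Z_0\le J$, and $V$ is a zero-one matrix whose row and column sums are at most $\lceil p/J\rceil-1$. Hence $\norm V\le p/J$. Multiplying by $Z^\top$ gives $Z^\top Z=E_1+E_0$, where
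\[
E_1=Z^\top Z_0-(YZ)^\top L_1^\top(YZ)V,\qquad E_0=-(YZ)^\top L_0^\top(YZ)V .
\]
We have $\rank E_1\le17\bar h$ and $\norm{E_0}_1\le3\bar h\norm{YZ}_F^2\,p/J\le a_p/4$. Let $Q$ be the orthogonal projection onto the kernel of $E_1$. Then
\[
\tfrac12a_{2p}\le\tr\big(Z^\top Z(I-Q)\big)+\tr(E_0Q)\le17\bar h+\tfrac14a_p .
\]
Since $a_1\le1$, induction gives $a_p\le68\bar h$ whenever $p$ is a power of two. Choosing such a $p$ with $p\le n<2p$ gives $n\delta_n\le2a_p\le136\bar h\le272h$. \qed

\subsection{Proving the lower bound}\label{app:order-lower}

We say that a projection \emph{removes} a unit vector $v$ if it equals $I-vv^\top$.

\paragraph{Back-and-forth tasks.} Let $c,c'$ be orthonormal, let $T'\ge2$, and let $0<\alpha\le1/T'$. For $j=1,\dots,T'$, let the $j$-th task remove $c'\cos\alpha_j-c\sin\alpha_j$, where $\alpha_j=\alpha\min\{j,T'-j\}$. On vectors $x\perp c'$, the product of these projections acts as $I-\beta cc^\top$, where $1-\beta=\prod_j\cos(\alpha_j-\alpha_{j-1})$. Thus $0<\beta\le T'\alpha^2/2$. The sum of the squared residuals of $x$ on these tasks is
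\begin{equation}\label{eq:baf}
\ip cx^2\sum_j\sin^2\alpha_j\;\ge\;\alpha^2T'^3\ip cx^2/64 ,
\end{equation}
because $\sin\alpha_j\ge\alpha_j/2$ and $\sum_j\min\{j,T'-j\}^2\ge(T'^3-T')/12\ge T'^3/16$.

\paragraph{The case $\nu<100$.} Use only these tasks, in the plane, with $T'=T$, $\alpha^2=\min\{T^{-2},(nT)^{-1}\}$ and $u=c$. Then $\ip c{M^nu}=(1-\beta)^n\ge1/2$. By \eqref{eq:baf} and Lemma~\ref{lem:padding},
\[
\Fw(k)\ge\frac{\min\{1,T/n\}}{256}\ge\frac{T\nu}{25600\,n}.
\]

From now on assume $\nu\ge100$, and let $p=\lfloor\nu/100\rfloor\ge\nu/200$. Note that $T\ge h\ge100$.

\paragraph{Rotating one plane.} Fix $a\in\{1,\dots,p\}$. Let $\phi=2\pi a/n\le\pi$, $\ell=25p$ and $\zeta=e^{2\pi i/\ell}$. In $\complex^2\cong\reals^4$, consider the unit vectors $v_j=(\sqrt{1-s},\sqrt s\,\zeta^{-j})$, so that $v_\ell=v_0$. Projecting $v_{j-1}$ onto the complex line $\complex v_j$ gives $(1-s+s\zeta)v_j$. Choose $s\in[0,1]$ so that $1-s+s\zeta$ has argument $\phi/\ell$. This point lies on the chord from $1$ to $\zeta$, so its modulus is
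\[
\frac{\cos(\pi/\ell)}{\cos((\pi-\phi)/\ell)}=\exp\Big(-\int_{(\pi-\phi)/\ell}^{\pi/\ell}\tan x\,dx\Big)\ge\exp\Big(-\frac\phi\ell\tan\frac\pi\ell\Big).
\]
Therefore, projecting onto $\complex v_1,\dots,\complex v_\ell$ in turn multiplies $\complex v_0$ by $e^{(2\pi ia-\gamma_a)/n}$, where $0\le\gamma_a\le2\pi p\tan\frac{\pi}{25p}\le1$. Each of these projections is a product of two real projections that remove one vector each. So the rotation takes $50p$ removals.

\paragraph{Assigning the removals to tasks.} Take $p$ orthogonal copies of $\reals^4$, one for each $a$, and one more unit vector $c'$ orthogonal to them. Split the cycle into its first $\lfloor T/2\rfloor$ tasks and the remaining ones. In one of the two halves, $\sum_m\min\{r_m,h\}\ge h^2/2$. In that half,
\[
\sum_m\min\{r_m,p\}\ge\frac ph\cdot\frac{h^2}2\ge50p^2 .
\]
Give each task $m$ of that half $\min\{r_m,p\}$ slots, and list the slots in task order. Deal the first $50p^2$ slots cyclically to the $p$ copies, and let each copy fill its $50p$ slots with its removals, in order. A task receives at most one vector from each copy, so its vectors are orthogonal. We take their span as its row space. Its projection is then the product of its removals.

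Let $\mathcal V\cong\complex^p$ be the sum of the $p$ lines $\complex v_0$, viewed as a real space. On $\mathcal V$, this half of the cycle acts as the contraction
\[
N=\operatorname{diag}\big(e^{(2\pi ia-\gamma_a)/n}\big)_{a=1}^p .
\]
The other half has $T'\ge T/3$ tasks. We make them back-and-forth tasks with $c=p^{-1/2}(1,\dots,1)\in\mathcal V$ and $\alpha^2=p/(4e^4nT)\le T^{-2}$. The space has dimension $4p+1\le q$, and task $m$ has rank at most $r_m$. So Lemma~\ref{lem:padding} applies.

\paragraph{The planes line up at cycle $n$.} Let $u$ be the unit vector in the direction of $(N^\top)^nc$. Then $\ip c{N^nu}=\norm{(N^\top)^nc}\ge1/e$. On $\mathcal V$, the cycle $M$ is the product of $N$ and $I-\beta cc^\top$, in one of the two orders. The identity $M^n-N^n=\sum_{j<n}N^{n-1-j}(M-N)M^j$ therefore gives
\[
M^nu=N^nu-\beta\sum_j\xi_jN^jc .
\]
Here $j$ ranges over $n$ consecutive integers in $[0,n]$, and the $\xi_j$ are the $c$-coordinates of the iterate just before the $n$ applications of $I-\beta cc^\top$. Each application lowers the squared norm by at least $\beta\xi_j^2$, so $\beta\sum_j\xi_j^2\le1$. Lemma~\ref{lem:parseval} with $w_a=1/p$ gives $\sum_j\ip c{N^jc}^2\le e^2n/p$. By Cauchy--Schwarz and $\beta\le T\alpha^2$,
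\[
\ip c{M^nu}\ge\frac1e-e\sqrt{\beta n/p}\ge\frac1{2e}.
\]
By \eqref{eq:baf}, $R(M^nu)$ is at least a universal constant times $\alpha^2T^2=Tp/(4e^4n)$. Since $p\ge\nu/200$, the lower bound follows. \qed

\section{Supplementary material: The exact worst case (Section~\ref{sec:exact})}\label{app:exact}

\paragraph{Recall Theorem~\ref{thm:exact}.} Let
\[
\Phi=\frac{T}{2\pi^2}\Big(1-e^{-2\pi^2q/T}\Big),
\]
which is of order $\min\{T,q\}$. We assume that $\min\{T,q\}\to\infty$ and $n/(T\min\{T,q\})\to\infty$. The claim is that $\Fw(k)\le(1+o(1))\,T\Phi/(\pi^2n)$, with equality if $\min_mr_m\ge\min\{q,T\log T\}$. All statements below concern parameters far enough along the sequence.

\subsection{Proving the upper bound}

Since $\Phi\to\infty$, Lemma~\ref{lem:decrease}(c) reduces the claim to
\begin{equation}\label{eq:goal}
n\delta_n\le(1+o(1))\,\Phi ,
\end{equation}
uniformly in the projections. Passing to subsequences, we may assume that either $q/T\to0$ or $q/T$ is bounded away from zero. In the first case $\Phi=(1+o(1))q$, and \eqref{eq:goal} follows from Lemma~\ref{lem:decrease}(b). So we assume the second case. Then $\Phi$ is of order $T$ and $n/T^2\to\infty$, and it suffices to prove that $n\delta_n\le\Phi+o(T)$.

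\paragraph{Step 1: Splitting into frequencies.} Let $A$, $b$ and $z_s$ be as in \eqref{eq:orbit}. For an entire function $f$, let $\norm f_{L^2}$ and $\norm f_{L^\infty}$ be its root mean square and its maximum modulus on the unit circle. Then
\begin{equation}\label{eq:calculus}
\norm{f(A)b}\le\norm f_{L^2},\qquad\norm{f(A)}\le\norm f_{L^\infty}.
\end{equation}
The first bound follows from $\sum_sz_sz_s^\top\preceq I$ and Parseval's identity. The second is the inequality of \citet{vn1951}, which holds for every contraction on a Hilbert space.

Let $\ell=\lceil n/\sqrt T\rceil$ and $t=n-\ell=(1-o(1))n$. Let $\varphi_j$ be proportional to $\sin^2(\pi j/\ell)$ for $0\le j\le\ell$ and zero for other integers $j$, normalized so that $\sum_j\varphi_j^2=1$. For $\theta\in[-\pi,\pi]$, write $\zeta=e^{i\theta}$ and
\[
f_\theta(\lambda)=\sum_j\varphi_j(\lambda/\zeta)^j,\qquad\text{so that}\quad\norm{f_\theta}_{L^2}=1 .
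\]
The function $\sin^2$ on $[0,\pi]$, extended by zero, has a Lipschitz derivative. So for $l=0,1,2$, the $l$-th differences of $\varphi$ are $O(\ell^{-l-1/2})$. Up to phases, they are the coefficients of $(\lambda-\zeta)^lf_\theta$. Hence
\begin{equation}\label{eq:window}
\norm{(\lambda-\zeta)^lf_\theta}_{L^2}=O(\ell^{-l}),\qquad\norm{(\lambda-\zeta)^lf_\theta}_{L^\infty}=O(\ell^{1/2-l})\qquad(l=0,1,2).
\end{equation}
Define
\[
E(\theta)=\norm{A^tf_\theta(A)b}^2,\qquad\rho(\theta)=\min\big\{1,\ \norm{f_\theta(A)}_F^2/t\big\}.
\]
We have $\varphi_0=0$, and $\norm{A^j}_F^2\le q$ for $j\ge1$. So Parseval's identity in $\theta$ gives
\begin{equation}\label{eq:budget}
\frac1{2\pi}\int_{-\pi}^\pi E=\sum_j\varphi_j^2\norm{z_{t+j}}^2\ge\delta_n,\qquad
\int_{-\pi}^\pi\rho\le\frac{2\pi}t\sum_j\varphi_j^2\norm{A^j}_F^2\le\frac{2\pi q}t .
\end{equation}

\paragraph{Step 2: High frequencies.} Let $v_s=A^sf_\theta(A)b$ and $a_s=\norm{v_s}$, so that $1\ge a_0\ge a_1\ge\cdots$. By \eqref{eq:calculus} and \eqref{eq:window}, $\norm{(A-\zeta I)v_s}=O(1/\ell)$. We have
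\[
(1-\zeta)a_s^2=\ip{(I-A)v_s}{v_s}+\ip{(A-\zeta I)v_s}{v_s}.
\]
By Lemma~\ref{lem:structure}(b), the first term on the right has modulus at most $T(a_s^2-a_{s+1}^2)\le2Ta_s(a_s-a_{s+1})$. Hence $|1-\zeta|a_s\le2T(a_s-a_{s+1})+O(1/\ell)$. Averaging over $0\le s<t$ gives $|1-\zeta|a_t=O(T/n)$. Thus, with an absolute constant $C$,
\begin{equation}\label{eq:high}
E(\theta)\le C\,\frac{T^2}{n^2\theta^2}.
\end{equation}

\paragraph{Step 3: Low frequencies.} Fix $\Lambda\ge1$. We claim that, uniformly for $|\theta|\le\Lambda T/n$,
\begin{equation}\label{eq:low}
E(\theta)\le e^{-2\pi n|\theta|/T}\rho(\theta)+o(1).
\end{equation}
In this step, constants may depend on $\Lambda$. Since $n/T^2\to\infty$, we have $T|\theta|\to0$ and $n\theta^2\to0$. Set
\[
\omega=1-\frac{i\sgn\theta}{\kappa},\qquad B=e^{\omega(A-I)},\qquad g(\lambda)=\lambda e^{-\omega(\lambda-1)},\qquad\mu=g(\zeta).
\]
Then $A=B\,g(A)$. Lemma~\ref{lem:structure}(a) gives $\re\ip{\omega(A-I)x}{x}\le0$ for all $x$, so $B$ is a contraction.

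We first show that $g(A)$ acts at frequency $\theta$ like the scalar $\mu$. We have $\log|\mu|=1-\cos\theta-|\sin\theta|/\kappa$ and $\kappa=(1+o(1))T/\pi$. Therefore
\begin{equation}\label{eq:mu}
|\mu|\le1,\qquad|\mu|^{2t}=e^{-2\pi n|\theta|/T}+o(1).
\end{equation}
Also $g'(\zeta)=(1-\omega\zeta)e^{-\omega(\zeta-1)}=O(1/T)$, and $g''$ is uniformly bounded on the unit disc. So for $|\lambda|\le1$,
\[
|g(\lambda)-\mu|=O\big(|\lambda-\zeta|/T+|\lambda-\zeta|^2\big).
\]
Taking $\lambda=1$ gives $|1-\mu|=O(1/n)$. Moreover $1/(T\ell)+1/\ell^2=o(1/n)$. Thus \eqref{eq:calculus} and \eqref{eq:window} give
\begin{equation}\label{eq:g}
\norm{(g(A)-\mu I)f_\theta(A)b}=o(1/n),\qquad\norm{(g(A)-I)f_\theta(A)}=O(\sqrt\ell/n).
\end{equation}
Let $W=B^tf_\theta(A)$. Functions of $A$ commute, so
$A^t-(\mu B)^t=\sum_{s<t}A^s(\mu B)^{t-1-s}B\,(g(A)-\mu I)$.
The first bound in \eqref{eq:g} now yields
\begin{equation}\label{eq:factor}
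\sqrt{E(\theta)}\le|\mu|^t\,\norm{Wb}+o(1).
\end{equation}

It remains to bound $\norm{Wb}$. By \eqref{eq:calculus}, $\norm{Wb}\le1$. Since $bb^*\preceq I-AA^*$, we also have
\[
\norm{Wb}^2\le\norm{W(I-AA^*)W^*}\le\norm{W(I-BB^*)W^*}+2\norm W\,\norm{W(A-B)} .
\]
The first term on the right is at most $\norm{f_\theta(A)}_F^2/t$, by Lemma~\ref{lem:trace}. In the second, $\norm W=O(\sqrt\ell)$ and $W(A-B)=B^{t+1}(g(A)-I)f_\theta(A)$. So by \eqref{eq:g} that term is $O(\ell/n)=o(1)$. Hence $\norm{Wb}^2\le\rho(\theta)+o(1)$. Together with \eqref{eq:mu} and \eqref{eq:factor}, this proves \eqref{eq:low}.

\paragraph{Step 4: Integrating.} Use \eqref{eq:low} for $|\theta|\le\Lambda T/n$ and \eqref{eq:high} elsewhere. By \eqref{eq:budget},
\[
n\delta_n\le\frac n{2\pi}\int_{-\pi}^{\pi}e^{-2\pi n|\theta|/T}\rho(\theta)\,d\theta+o(T)+\frac{CT}{\Lambda}.
\]
The weight decreases in $|\theta|$. So among functions $0\le\rho\le1$ on $\reals$ with $\int\rho\le2\pi q/t$, the integral is largest for the indicator of $[-\pi q/t,\pi q/t]$. The first term is therefore at most
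\[
\frac T{2\pi^2}\Big(1-e^{-2\pi^2qn/(tT)}\Big)\le\frac nt\,\Phi=\Phi+o(T),
\]
where the inequality uses the concavity of $1-e^{-x}$. Since $\Lambda$ is arbitrary, $n\delta_n\le\Phi+o(T)$. \qed

\subsection{Proving the lower bound}

Fix an integer $\sigma\ge1$. It tends to infinity only at the very end, and until then all constants may depend on it. Set
\[
p=\min\{\lfloor q/2\rfloor-1,\ \sigma T\},\quad\varepsilon=\frac{Tp}n,\quad n'=\Big\lceil\Big(1+\frac1\sigma\Big)n\Big\rceil,\quad\eta=\frac1{n'},\quad s_0=n\eta,\quad\tau=\tan\frac\pi T .
\]
By our assumptions, $p\to\infty$, $p=O(T)$, $\varepsilon\to0$ and $s_0\to\sigma/(\sigma+1)$.

\paragraph{Step 1: The target dynamics.} Let $\mathcal V$ be the space of real trigonometric polynomials of period $1$ and degree at most $p$, with the inner product
\[
\ip fg=\int_0^1e^{-2\sigma s}f(s)g(s)\,ds .
\]
Transposes and matrix norms on $\mathcal V$ refer to this inner product. The complexification of $\mathcal V$ has the basis $\chi_a(s)=e^{2\pi ias}$, $|a|\le p$. This basis is orthonormal for the unweighted $L^2$ norm, which is within a factor $e^\sigma$ of our norm.

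Define $c\in\mathcal V$ by $\ip cf=\sqrt{1-e^{-2\sigma}}\,f(0)$. Then $\norm c^2=O(p)$. Let $Gf=f'-\sigma f$, so that $\norm G=O(p)$. Since
\[
2\ip{Gf}f=\int_0^1\big(e^{-2\sigma s}f(s)^2\big)'\,ds=-\ip cf^2,
\]
the operator $K=G+\frac12cc^\top$ is skew-symmetric, with $\norm K=O(p)$. Let $|K|=(K^\top K)^{1/2}$. Define real operators $\Gamma$ and $N$ on $\mathcal V$ by
\[
\Gamma\chi_a=\gamma_a\chi_a,\quad\text{where }\gamma_a=2\pi\tau|a|=O(1),\qquad\text{and}\qquad N=e^{\eta(G-\Gamma)} .
\]
Thus $N\chi_a=e^{\eta(2\pi ia-\sigma-\gamma_a)}\chi_a$, so $N$ is a damped translation. We will build tasks whose cycle is close to $N$.

The tasks will produce the damping $\tau|K|$, so we first compare it with $\Gamma$. Since $K$ is normal, the spectral theorem gives
\[
\norm{(|K|-2\pi|a|I)\chi_a}\le\norm{(K-2\pi iaI)\chi_a}=\norm{-\sigma\chi_a+\tfrac12\sqrt{1-e^{-2\sigma}}\,c}=O(\sqrt p).
\]
Summing the squares over $a$ gives $\norm{\tau|K|-\Gamma}_F=O(\tau p)=O(1)$. As $\dim\mathcal V=2p+1$,
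\begin{equation}\label{eq:damping}
\norm{\tau|K|-\Gamma}_1=O(\sqrt p)=o(p).
\end{equation}

\paragraph{Step 2: The tasks.} Write $K=J|K|$, with $J=0$ on the kernel of $K$. Then $J$ is skew-symmetric, it commutes with $|K|$, and $J^2=-I$ on the range of $K$. The operator $\Omega=e^{-2\pi J/T}$ is orthogonal, and its $T$-th power is $I$. For $m=0,\dots,T$, let
\[
C_m=\sqrt{\frac{\eta}{T\sin(2\pi/T)}}\;(\Omega^m-I)|K|^{1/2},\qquad\alpha_m=\frac{\sqrt{2T\eta}\,\norm c}{\pi}\,\sin\frac{\pi m}T .
\]
Let $\hat c=c/\norm c$, and define $H_m:\mathcal V\to\mathcal V\oplus\reals$ by $H_mx=(C_mx,\ \alpha_m\ip{\hat c}x)$. In the space $\mathcal V\oplus(\mathcal V\oplus\reals)$, let $P_m$ be the orthogonal projection onto the graph $\{(x,H_mx):x\in\mathcal V\}$. We identify $x\in\mathcal V$ with $(x,0)$. Since $H_0=H_T=0$, the cycle maps $\mathcal V$ into itself. From now on $M$ denotes its restriction to $\mathcal V$.

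The space has dimension $4p+3$, and every task has rank $2p+2$. By the rank condition, $2p+2\le\min\{q,2\sigma T+2\}\le r_m$. Also $r_m-(2p+2)\le d-(4p+3)$, because $2p+1\le q$. So Lemma~\ref{lem:padding} applies.

Write $\Pi=\hat c\hat c^\top$, $D_m=C_m^\top(C_m-C_{m-1})$ and $\beta_m=\alpha_m(\alpha_m-\alpha_{m-1})$. Then
\[
H_m^\top H_m=C_m^\top C_m+\alpha_m^2\Pi,\qquad H_m^\top(H_m-H_{m-1})=D_m+\beta_m\Pi .
\]
We have $p/n=\varepsilon/T$, $\norm{\Omega-I}=O(1/T)$ and $\dim\mathcal V=O(T)$. Hence, uniformly in $m$,
\begin{equation}\label{eq:sizes}
\begin{gathered}
\norm{C_m}^2=O(\varepsilon/T),\qquad\norm{D_m}=O(\varepsilon/T^2),\qquad\norm{D_m}_1=O(\varepsilon/T),\\
\alpha_m^2=O(\varepsilon),\qquad|\beta_m|=O(\varepsilon/T),\qquad\norm{H_m^\top H_m}_1=O(\varepsilon).
\end{gathered}
\end{equation}
The squared distance from $x\in\mathcal V$ to the $m$-th graph is $\ip{H_mx}{(I+H_mH_m^\top)^{-1}H_mx}$, which is at least $(1-O(\varepsilon))\,\alpha_m^2\ip{\hat c}x^2$. The mean of $\sin^2(\pi m/T)$ over $m=1,\dots,T$ is $1/2$, so
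\begin{equation}\label{eq:residual}
R(x)\ge(1-o(1))\,\frac{T\eta}{\pi^2}\,\ip cx^2\qquad\text{for all }x\in\mathcal V .
\end{equation}

\paragraph{Step 3: One cycle is close to $N$.} We show that
\begin{equation}\label{eq:onecycle}
\norm{M-N}_1=o(p/n).
\end{equation}
By the normal equations, $P_m$ maps $(x,H_{m-1}x)$ to $(x',H_mx')$, where $x'=(I-S_m)x$ and
\[
S_m=(I+H_m^\top H_m)^{-1}(D_m+\beta_m\Pi).
\]
So $M=(I-S_T)\cdots(I-S_1)$. Let $S_m^0=\beta_m(I+\alpha_m^2\Pi)^{-1}\Pi$ and $M^0=(I-S_T^0)\cdots(I-S_1^0)$. These are the same quantities with all $C_m$ set to zero. Then
\[
S_m-S_m^0-D_m=\big[(I+H_m^\top H_m)^{-1}-I\big]D_m+\beta_m\big[(I+H_m^\top H_m)^{-1}-(I+\alpha_m^2\Pi)^{-1}\big]\Pi .
\]
By \eqref{eq:sizes}, the trace norm of the right side is at most $\norm{H_m^\top H_m}_1\norm{D_m}+|\beta_m|\norm{C_m}^2=O(\varepsilon^2/T^2)$. In particular $\norm{S_m-S_m^0}=O(\varepsilon/T^2)$. Next,
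\[
M-M^0=-\sum_{m=1}^T(I-S_T)\cdots(I-S_{m+1})\,(S_m-S_m^0)\,(I-S_{m-1}^0)\cdots(I-S_1^0).
\]
Every $S_l$ and $S_l^0$ has trace norm $O(\varepsilon/T)$, so each partial product is within $O(\varepsilon)$ of $I$ in trace norm. Replacing the partial products by $I$ thus changes each term by $O(\varepsilon^2/T^2)$ in trace norm. Altogether,
\begin{equation}\label{eq:decouple}
\Big\lVert M-M^0+\sum_{m=1}^TD_m\Big\rVert_1=O(\varepsilon^2/T)=o(p/n).
\end{equation}

We now compute the two pieces. First, $\sum_{m=1}^T(\Omega^{-m}-I)(\Omega^m-\Omega^{m-1})=T(I-\Omega^{-1})$. On the range of $K$, we have $\Omega^{-1}=\cos\frac{2\pi}T\,I+\sin\frac{2\pi}T\,J$. Therefore
\[
\sum_{m=1}^TD_m=\eta\,(\tau|K|-K).
\]
Second, $M^0=I-\beta\Pi$, where $1-\beta=\prod_m\frac{1+\alpha_m\alpha_{m-1}}{1+\alpha_m^2}>0$. Since $\alpha_0=\alpha_T=0$,
\[
(1-\beta)^2=\prod_{m=1}^T\Big(1-\frac{(\alpha_m-\alpha_{m-1})^2}{(1+\alpha_m^2)(1+\alpha_{m-1}^2)}\Big).
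\]
Moreover,
$\sum_m(\alpha_m-\alpha_{m-1})^2=\frac{4T^2}{\pi^2}\sin^2\frac\pi{2T}\cdot\eta\norm c^2=(1+o(1))\,\eta\norm c^2$,
which tends to zero. So $\beta=(\frac12+o(1))\,\eta\norm c^2$, and $\norm{M^0-I+\frac\eta2cc^\top}_1=o(p/n)$.

Substitute both pieces into \eqref{eq:decouple}, and use $K-\frac12cc^\top=G$ and \eqref{eq:damping}. This gives
\[
\norm{M-I-\eta(G-\Gamma)}_1=o(p/n).
\]
Finally, $\norm{N-I-\eta(G-\Gamma)}_1=O(p\cdot p^2/n^2)=O(\varepsilon p/n)$. This proves \eqref{eq:onecycle}.

\paragraph{Step 4: The pulse.} Let
\[
u(s)=\sum_{|a|\le p}e^{-\gamma_as_0}e^{2\pi ia(s-s_0)},\qquad\Psi=\sum_{|a|\le p}e^{-2\gamma_as_0}.
\]
Then $u\in\mathcal V$, and $\Psi$ is of order $p$. By Parseval's identity, $\int_0^1u(s)^2ds=\Psi$. The coefficients $e^{-\gamma_as_0}$ lie in $[0,1]$ and decrease in $|a|$, so summation by parts gives $|u(s)|=O(1/|\sin\pi(s-s_0)|)$. The probability density $u^2/\Psi$ on $[0,1]$ therefore concentrates at $s_0$, which stays away from $0$ and $1$. This gives the first of the following identities. The second follows from the eigenvalues of $N$ and $n\eta=s_0$:
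\begin{equation}\label{eq:pulse}
\norm u^2=(1+o(1))\,e^{-2\sigma s_0}\Psi,\qquad\ip c{N^nu}=\sqrt{1-e^{-2\sigma}}\;e^{-\sigma s_0}\Psi .
\end{equation}

\paragraph{Step 5: The errors do not build up.} Let $v,v'\in\mathcal V$ be unit vectors. By \eqref{eq:residual} and Lemma~\ref{lem:decrease}(a), $\ip cx^2=O(n)\,\Delta(x)$ on $\mathcal V$. Telescoping gives
\[
\sum_{j<n}\ip c{M^jv}^2=O(n).
\]
Next, $\ip{N^ju}{v'}=\sum_aw_a\,e^{(2\pi ia-\sigma-\gamma_a)j/n'}$ with $|w_a|\le|\ip{\chi_a}{v'}|$. Bessel's inequality for the function $e^{-2\sigma s}v'(s)$ gives $\sum_a|w_a|^2\le1$. Since $2p+1\le n'$ and $n\le n'$, Lemma~\ref{lem:parseval} yields
\[
\sum_{j<n}\ip{N^ju}{v'}^2=O(n).
\]
Take a singular value decomposition $M-N=\sum_l\lambda_lv_lv_l'^\top$. By Cauchy--Schwarz in $j$ and \eqref{eq:onecycle},
\[
\big|\ip c{(M^n-N^n)u}\big|=\Big|\sum_l\lambda_l\sum_{j<n}\ip c{M^{n-1-j}v_l}\,\ip{N^ju}{v_l'}\Big|=O(n)\,\norm{M-N}_1=o(p).
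\]
By \eqref{eq:pulse}, $\ip c{N^nu}$ is of order $p$. Hence $\ip c{M^nu}=(1+o(1))\ip c{N^nu}$.

\paragraph{Step 6: Conclusion.} By Lemma~\ref{lem:padding}, \eqref{eq:residual} and \eqref{eq:pulse},
\[
\Fw(k)\ge\frac{R(M^nu)}{\norm u^2}\ge(1-o(1))\,\frac{Ts_0}{\pi^2n}\,(1-e^{-2\sigma})\,\Psi .
\]
Since $s_0\le1$,
\[
\Psi\ge2\int_0^pe^{-4\pi\tau x}\,dx-1=(1+o(1))\,\frac T{2\pi^2}\Big(1-e^{-4\pi^2p/T}\Big)\ge(1-o(1))(1-e^{-2\sigma})\,\Phi .
\]
The last inequality is immediate when $p=\sigma T$. When $p=\lfloor q/2\rfloor-1$, it follows from $2p\ge q-3$ and the concavity of $1-e^{-x}$. Therefore
\[
\liminf\ \frac{\pi^2n}{T\Phi}\,\Fw(k)\ \ge\ \frac\sigma{\sigma+1}\,(1-e^{-2\sigma})^2 .
\]
Letting $\sigma\to\infty$ completes the proof of Theorem~\ref{thm:exact}. \qed

\end{document}
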